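# A Short Convergence Proof for Particle Gaussian Mixture (PGM) Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The particle Gaussian mixture (PGM) filter propagates an ensemble of states, fits a Gaussian mixture to it by clustering, and applies a Kalman update to each mode. Raihan and Chakravorty showed that, given perfect clustering, an accurate Kalman update and exponential forgetting, the PGM density approximates the true filter density in probability, uniformly in time. Their argument follows the errors in the weights, means and covariances through the measurement update and then converts them into an error between densities. In this paper, we give a shorter proof that needs neither step. We work with the ratio of the fitted prior to the exact one, which Bayes' rule changes only by a constant factor. The theorem then follows from one Gaussian integral and the inequalities of Jensen, Chernoff and Markov. The proof also gives an explicit number of particles, which depends on the measurement only through the logarithm of its predicted likelihood.

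## I. Introduction

Recursive estimation of a nonlinear system usually requires an approximation of the state density, which can be multimodal. Gaussian sum filters represent this density by a mixture and update each mode with Kalman formulas [1]. Particle filters represent it by weighted samples [2], but their weights can collapse in high dimensions unless the ensemble is exponentially large [3]. The PGM filter of Raihan and Chakravorty [4] combines a particle prediction with a Gaussian sum update. It was developed further in [5] and has recently been applied to cislunar tracking [6].

Time-uniform bounds for approximate filters are usually obtained by writing the total error as a telescoping sum of one-step errors, which forgetting then discounts [7], [8]. Del Moral and Gerber [9] give a recent general theory of this kind. What is specific to a given filter is its one-step error. For the PGM filter, this error is treated in [4] by a perturbation analysis of the mixture parameters, which occupies most of the proof of the main result, [4, Proposition 1]. We are not aware of a proof along different lines.

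In this paper, we bound the one-step error without computing any posterior parameter. If two priors have ratio $r$, their posteriors have ratio proportional to $r$. It is therefore enough to know that $r$ is close to one on average under the posterior. A bound on high positive and negative moments of $r$ under the prior guarantees this, and such a bound passes from single Gaussians to mixtures by convexity.

Section II fixes the model and the mixture assumption. Section III recalls the algorithm, proves the theorem and compares the proof with earlier work. All references to [4] are to the arXiv text.

## II. Preliminaries: Mixture Model Filtering

The state $x_n\in\mathbb R^d$ is a Markov chain with transition density $\tau(x\mid x')$. It is observed through $z_n=h(x_n)+v_n$, where $v_n$ is zero-mean Gaussian white noise with covariance $R_n\succ0$. We fix an arbitrary measurement sequence, so all probabilities refer to the sampling of particles. Up to a constant, the likelihood is

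$$
\ell_n(x)=\exp\Big(-\tfrac12\,(z_n-h(x))^TR_n^{-1}(z_n-h(x))\Big)\in(0,1].
$$

Define the prediction and update maps by

$$
T\pi(x)=\int\tau(x\mid x')\,\pi(x')\,dx',\qquad U_nq=\frac{\ell_n\,q}{\int\ell_n\,q}.
$$

The true filter is $\pi_n=F_n\pi_{n-1}$, where $F_n=U_nT$. We write $\|\cdot\|$ for the $L_1$ norm, so any two densities are at distance at most $2$. We write $\mathcal G(\mu,P)$ for the Gaussian density with mean $\mu$ and covariance $P$.

On a mixture, Bayes' rule acts mode by mode:

$$
U_n\Big(\sum_i\omega_ig_i\Big)=\sum_i\omega_i^+\,U_ng_i,\qquad
\omega_i^+=\frac{\omega_i\int\ell_ng_i}{\sum_j\omega_j\int\ell_ng_j}. \tag{1}
$$

The PGM filter keeps the weights in (1) and replaces each $U_ng_i$ by the Kalman update of $g_i$. Let $\hat\pi_n$ denote its output, and let $q_n=T\hat\pi_{n-1}$ be the exact prediction of its previous output. We use Assumption 1 of [4], with the tolerance made explicit.

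**Assumption 1.** Each $q_n$ is a finite Gaussian mixture with positive weights and positive definite covariances. For each Gaussian mode $g$ passed to the update at time $n$, the Kalman update of $g$ is within $L_1$ distance $\eta$ of $U_ng$.

In [4], the Kalman update is assumed to be arbitrarily accurate, so every $\eta>0$ is admissible. When $h$ is affine, the update is exact.

## III. The Particle Gaussian Mixture (PGM) Filter

### A. The PGM Algorithm

Starting from $\hat\pi_0=\pi_0$, the filter repeats three steps.

1. **Sampling:** Draw $N_n$ independent states from $\hat\pi_{n-1}$ and move each with the kernel $\tau$. Given the past, the resulting particles are independent with density $q_n$. The number $N_n$ may depend on the past and on $z_n$.
2. **Clustering:** Partition the particles into clusters. A cluster of size $m_i$ receives the weight $\hat\omega_i=m_i/N_n$ and the Gaussian $\hat g_i$ with its sample mean and sample covariance (with divisor $m_i-1$). Put $\hat q_n=\sum_i\hat\omega_i\hat g_i$.
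3. **Measurement update:** Reweight the modes of $\hat q_n$ as in (1) and apply the Kalman update to each. The result is $\hat\pi_n$.

Call the fit *nondegenerate* if all its sample covariances are defined and positive definite. After a degenerate fit, the filter may continue from any Gaussian mixture. For a nondegenerate fit, (1) and Assumption 1 give

$$
\|\hat\pi_n-U_n\hat q_n\|\le\eta. \tag{2}
$$

A draw from a mixture $\sum_i\omega_ig_i$ amounts to choosing a label $i$ with probability $\omega_i$ and then drawing from $g_i$. As in [4], the clustering is *perfect* if it groups the particles by these labels.

### B. Analysis of the PGM Filter

The second hypothesis is the forgetting condition of [4], written for an arbitrary block of measurements, as it is used there.

**Assumption 2.** There are $C<\infty$ and $0\le\rho<1$ such that, for all $k\le n$ and all densities $\pi,\pi'$,

$$
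\|F_n\cdots F_{k+1}\pi-F_n\cdots F_{k+1}\pi'\|\le C\rho^{\,n-k}\|\pi-\pi'\|.
$$

For $k=n$ the composition is the identity, so $C\ge1$.

For $p\ge1$, say that a positive density $\hat q$ is *$p$-close* to a positive density $q$ if

$$
\int(\hat q/q)^{\alpha}\,q\le\tfrac32\qquad\text{for }\alpha=p\text{ and }\alpha=-p.
$$

We first show that close priors have close posteriors. No mixture structure is needed for this.

**Lemma 1.** Let $0<\epsilon\le2$, $Z=\int\ell_nq$ and $p=5\log(3/Z)/\epsilon$. If $\hat q$ is $p$-close to $q$, then $\|U_n\hat q-U_nq\|\le\epsilon/2$.

*Proof.* Since $Z\le1$, we have $p>1$. Put $r=\hat q/q$, $\pi=U_nq$ and $D=\int|r-1|\,\pi$. Then $U_n\hat q=r\pi/\int r\pi$, so

$$
\|U_n\hat q-\pi\|\le\|U_n\hat q-r\pi\|+\|r\pi-\pi\|=\Big|1-\int r\pi\Big|+D\le2D.
$$

Now $1+|r-1|\le\max(r,1/r)$ and $\pi\le q/Z$. By Jensen's inequality,

$$
(1+D)^p\le\int(r^p+r^{-p})\,\pi\le\frac3Z=e^{p\epsilon/5}.
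$$

Hence $D\le e^{\epsilon/5}-1\le\epsilon/4$. The last step holds on $[0,2]$ by convexity, since $e^{2/5}<3/2$. ∎

It remains to show that the fitted mixture is $p$-close to the predicted one. We begin with a single mode. Below, $\|\cdot\|_F$ is the Frobenius norm, and we use the elementary bound

$$
|\log(1+t)-t|\le t^2,\qquad|t|\le\tfrac12. \tag{3}
$$

**Lemma 2.** Let $p\ge1$. Suppose that $a\in\mathbb R^d$ and a symmetric matrix $S$ satisfy $|a|^2+\|S-I\|_F^2\le1/(16p^2)$. Then $S\succ0$, and $\hat g=\mathcal G(a,S)$ and $g=\mathcal G(0,I)$ satisfy

$$
\int(\hat g/g)^\alpha g\le\tfrac54\qquad\text{for }\alpha=\pm p.
$$

*Proof.* After a rotation, $S=\operatorname{diag}(1+\lambda_j)$ with $|\lambda_j|\le1/(4p)$, so $S\succ0$. Put $\beta=\alpha-1$. Then $|\beta|\le2p$ and $|\beta\lambda_j|\le1/2$. Completing the square in each coordinate gives

$$
\log\int(\hat g/g)^\alpha g=\frac12\sum_{j=1}^d\Big[-\beta\log(1+\lambda_j)-\log(1-\beta\lambda_j)+\frac{\alpha\beta\,a_j^2}{1-\beta\lambda_j}\Big].
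$$

Apply (3) to the two logarithms on the right. Their linear terms cancel, so the right side is at most

$$
\sum_j\big[(p+2p^2)\lambda_j^2+2p^2a_j^2\big]\le\frac3{16}<\log\frac54.\qquad∎
$$

**Lemma 3.** Let $q=\sum_{i=1}^M\omega_ig_i$, where $g_i=\mathcal G(\mu_i,P_i)$, $P_i\succ0$ and $\underline\omega=\min_i\omega_i>0$. Let $p\ge1$ and $0<\gamma<1$. Suppose that $\hat q$ is fitted, with perfect clustering, to $N$ independent draws from $q$, where

$$
N\ge\frac{(24pd)^2}{\underline\omega}\log\frac{6Md^2}{\gamma}.
$$

Then, with probability at least $1-\gamma$, the fit is nondegenerate and $\hat q$ is $p$-close to $q$.

*Proof.* Put $u=1/(6pd)$. Let $a_i$ and $S_i$ be the sample mean and covariance of cluster $i$ in the coordinates $P_i^{-1/2}(x-\mu_i)$, in which $g_i$ is standard normal. Let $A$ be the event that, for every $i$, the number $\hat\omega_i/\omega_i-1$ and all entries of $a_i$ and $S_i-I$ lie in $[-u,u]$.

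*On $A$, the conclusion holds.* We have

$$
|a_i|^2+\|S_i-I\|_F^2\le2d^2u^2<\frac1{16p^2}.
$$

Thus Lemma 2 applies to every mode, since its integral is invariant under affine changes of coordinates. For $\alpha=\pm p$, we also have

$$
(\hat\omega_i/\omega_i)^\alpha\le(1-u)^{-p}\le(1-pu)^{-1}\le\tfrac65.
$$

At each point, $\hat q/q$ is the average of the ratios $\hat\omega_i\hat g_i/(\omega_ig_i)$ with weights $\omega_ig_i/q$. Since $t\mapsto t^\alpha$ is convex on $(0,\infty)$,

$$
\int(\hat q/q)^\alpha q\le\sum_i\omega_i\Big(\frac{\hat\omega_i}{\omega_i}\Big)^{\alpha}\int(\hat g_i/g_i)^\alpha g_i\le\frac65\cdot\frac54=\frac32.
$$

*The event $A$ has probability at least $1-\gamma$.* If a random variable $Y$ satisfies $\log Ee^{tY}\le2vt^2$ for $|t|\le1/4$, then Chernoff's bound with $t=\pm u/4$ gives

$$
\operatorname{Prob}(|Y|>uv)\le2e^{-vu^2/8}. \tag{4}
$$

This applies to the centered binomial variable $Y=m_i-N\omega_i$ with $v=N\omega_i$, because $\log Ee^{tY}\le v(e^t-1-t)$.

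Next, condition on labels for which $|m_i-N\omega_i|\le uN\omega_i$ for all $i$. Since $u\le1/6$ and $N\underline\omega\ge3$, we have $m_i-1\ge N\underline\omega/2$. In its own coordinates, cluster $i$ consists of $m_i$ independent standard normal vectors. So (4) applies to each entry of $m_ia_i$, with $v=m_i$.

The matrix $(m_i-1)S_i$ is a sum of $m_i-1$ independent matrices $\xi\xi^T$ with $\xi$ standard normal. (To see this classical fact, transform the sample by an orthogonal $m_i\times m_i$ matrix with constant last row.) The diagonal and off-diagonal entries of $\xi\xi^T-I$ have logarithmic moment generating functions

$$
-t-\tfrac12\log(1-2t)\qquad\text{and}\qquad-\tfrac12\log(1-t^2).
$$

By (3), both are at most $2t^2$ for $|t|\le1/4$. So (4) applies to each entry of $(m_i-1)(S_i-I)$, with $v=m_i-1$.

In every case $v\ge N\underline\omega/2$. A union bound gives

$$
\operatorname{Prob}(A^c)\le2M(1+d+d^2)\,e^{-N\underline\omega u^2/16}\le6Md^2e^{-N\underline\omega/(24pd)^2}\le\gamma.\qquad∎
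$$

We can now prove the theorem. Let $M_k$ be the number of modes of $q_k$, let $\underline\omega_k$ be its smallest weight, and let $Z_k=\int\ell_kq_k$. All three are determined before the particles at time $k$ are drawn.

**Proposition 1.** Let $0<\epsilon\le2$, $0<\delta<1$ and $\nu\ge0$. Suppose that Assumption 1 holds with $\eta\le\nu\epsilon$, that Assumption 2 holds, and that the clustering is perfect. At every time $k$, choose

$$
N_k\ge\frac1{\underline\omega_k}\Big(\frac{120\,d\,\log(3/Z_k)}{\epsilon}\Big)^2\log\frac{24M_kd^2}{\epsilon\delta}. \tag{5}
$$

Then, for every $n$,

$$
\operatorname{Prob}\Big(\|\hat\pi_n-\pi_n\|>\frac{(1+\nu)C\epsilon}{1-\rho}\Big)\le\delta. \tag{6}
$$

*Proof.* The one-step error is

$$
e_k=\|\hat\pi_k-F_k\hat\pi_{k-1}\|=\|\hat\pi_k-U_kq_k\|\le2.
$$

Let $B_k$ be the event that $e_k>(\nu+\frac12)\epsilon$. Condition on the past and apply Lemma 3 with $p=5\log(3/Z_k)/\epsilon$ and $\gamma=\epsilon\delta/4$. Its hypothesis is exactly (5). Together with Lemma 1 and (2), it gives $\operatorname{Prob}(B_k)\le\epsilon\delta/4$.

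Since $\hat\pi_0=\pi_0$,

$$
\hat\pi_n-\pi_n=\sum_{k=1}^n\big[F_n\cdots F_{k+1}\hat\pi_k-F_n\cdots F_{k+1}(F_k\hat\pi_{k-1})\big].
$$

By Assumption 2,

$$
\|\hat\pi_n-\pi_n\|\le C\sum_{k\le n}\rho^{n-k}e_k
\le\frac{(\nu+\frac12)C\epsilon}{1-\rho}+2C\sum_{k\le n}\rho^{n-k}\mathbf 1_{B_k}. \tag{7}
$$

The last term has expectation at most $\delta\cdot\frac{C\epsilon}{2(1-\rho)}$. By Markov's inequality, it exceeds $\frac{C\epsilon}{2(1-\rho)}$ with probability at most $\delta$. ∎

**Remark 1 (Scope).** Inequality (6) is the time-uniform conclusion of [4, Proposition 1], as explained in Lemma 2 and Remark 1 there. It is trivial when $\epsilon>2$ or $\delta\ge1$. It also holds if both recursions start in the infinite past, as [4] allows. Indeed, telescoping from time $s$ adds at most $2C\rho^{n-s}$ to (7), and this vanishes as $s\to-\infty$. The Kalman formulas enter only through (2), so any update satisfying (2) is covered.

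**Remark 2 (The sample size rule of [4]).** In [4], the sample size is specified through a product $\Lambda=C(k)K(k)$ of two constants that depend on the current densities. Only their existence is asserted, and they may be enlarged. With $\epsilon'=\epsilon/(\Lambda d)$ and a certain $\delta'\le\delta$, the rule takes $\max_jN^j/\omega_j$ particles. Here $N^j$ is a threshold in the real variable $N$ beyond which

$$
\frac{\sqrt N}{\sqrt{2\pi}\,\sigma_j}\exp\Big(-\frac{\epsilon'^2N}{2\sigma_j^2}\Big)<\delta',
$$

and $\sigma_j^2>0$ is the largest variance of the statistics averaged in cluster $j$.

This rule implies (5) as soon as

$$
\Lambda\ge\max\Big\{18\sqrt{M_k},\ \frac{120\log(3/Z_k)}{\min_j\sigma_j}\Big\}.
$$

To check this, put $L=-\log(2\pi\epsilon'^2\delta^2)$. The first bound on $\Lambda$ gives $L\ge\log(24M_kd^2/(\epsilon\delta))>1$. At $N=\sigma_j^2L/\epsilon'^2$, the left side of the threshold inequality equals $\delta\sqrt L>\delta'$. Hence $N^j\ge(\sigma_j\Lambda d/\epsilon)^2L$, and the second bound on $\Lambda$ gives (5). Proposition 1 therefore yields the original statement with its own sample size rule, and supplies a value for the unspecified constant.

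**Remark 3 (Dependence on dimension).** Condition (5) displays the factor $d^2/\epsilon^2$ noted in [4, Remark 3]. The remaining factors are now explicit. We have $M_k\le1/\underline\omega_k$ and, by Jensen's inequality,

$$
\log\frac1{Z_k}\le\frac12\int(z_k-h(x))^TR_k^{-1}(z_k-h(x))\,q_k(x)\,dx.
$$

For fixed $\epsilon$ and $\delta$, the sample size is thus polynomial in $d$ whenever $1/\underline\omega_k$ and this mean squared innovation are. This remains true when $Z_k$ is exponentially small.

### C. Relationship to Other Analyses

The theorem, its hypotheses and the algorithm are those of [4]. We share with that proof the telescoping sum, which goes back at least to [7], [8], and the entrywise control of the sample moments of each cluster. The proof in [4] has six lemmas and a corollary, and three of its stages are unnecessary here.

1. Its Lemma 5, stated without proof, bounds the sensitivity of the posterior weights, means and covariances to the prior ones. Our Lemma 1 bypasses these quantities, because the likelihood cancels from the density ratio.
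2. Its Lemma 6 converts posterior parameter errors into an $L_1$ error. The calculation is given to first order, for a covariance error in a single Gaussian. We use an exact integral for one prior mode, and convexity extends it to the mixture in one line.
3. Its Lemma 2 splits time into a recent window and a remote past, and needs an almost sure error bound that is then argued from the strong law of large numbers. We use $e_k\le2$ and Markov's inequality.

In addition, the finite sample bound (4) replaces the central limit approximation of [4, Lemma 3].

The ingredients of our argument have their own history. The invariance of density ratios under Bayes' rule underlies the use of the Hilbert projective metric in filtering [10], [8], and it is used to measure the influence of a prior in [11]. The Hilbert distance between distinct Gaussians is infinite, which is why we use moments of the ratio in place of its extreme values. These moments define the Rényi divergences. Their convexity, their use in changes of measure and the Gaussian formula in Lemma 2 are standard; see [12] for an account of these divergences.

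One could instead treat the update with the known bound $\|U_n\hat q-U_nq\|\le(2/Z)\|\hat q-q\|$ [13, Theorem 8]. That would put $Z_k^{-2}$ in place of $\log^2(3/Z_k)$ in the sample size, and the conclusion of Remark 3 would be lost. The results of [9] concern the accumulation of one-step errors, and would still require a one-step estimate for the PGM filter.

## IV. Conclusions

We have given a short, self-contained proof that the PGM density converges in probability to the true filter density, uniformly in time. Moments of the ratio of the fitted and predicted priors replace the perturbation analysis of the posterior parameters, and they lead to the explicit sample size (5). The hypotheses of perfect clustering and an exact mixture representation are inherited from [4]. For a practical clustering scheme, only Lemma 3 would need to be replaced.
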